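# What Does Orthogonalization Compute Under a Causal Mask? A Hilbert-Transform Analysis at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon moves a weight matrix along the polar factor of its gradient $G$. Recent work shows that $\mathbb E[GG^\top]$ is diagonal, or nearly so, for attention at initialization, and concludes that orthogonalization reduces to row normalization. That theory has no causal mask, while the language models it aims to explain do. We determine what orthogonalization computes for the value and output weights of a causal softmax head. The expected self outer-product is a multiple of the identity, yet Muon's update is asymptotically orthogonal to the row-normalized one. Muon instead applies the *Hilbert transform* along the sequence: it pairs the error at position $t$ with the token at position $s$ with weight about $1/(\pi(t-s))$. At infinite width this holds on all scales between $\sqrt t$ and $t$, at every fixed softmax temperature. For uniform attention we find the exact kernel and the singular value law at every ratio of tokens to width. In that setting, one Muon step memorizes a batch at width nearly linear in its number of tokens, while one step of gradient descent or row normalization recalls a vanishing fraction of it.

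## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix by

$$V_i=\gamma V_{i-1}+(1-\gamma)G_i,\qquad W_{i+1}=W_i-\eta\,\mathrm{polar}(V_i),\qquad V_0=G_0,$$

where $\mathrm{polar}(P\Sigma Q^\top)=PQ^\top$ for a compact SVD. The step has been explained as steepest descent in the spectral norm (Bernstein and Newhouse, 2024) and as an approximate Newton step (Du and Su, 2026).

Deng et al. (2026a) seek an explanation in the architecture. They compute $\mathbb E[GG^\top]$ at initialization in four models. For linear attention it is exactly diagonal for the query, key and value weights, and diagonally dominant for the output weight. They infer in their Appendix F that orthogonalization collapses to normalizing each row, the update proposed by Deng et al. (2026b).

**Expected structure versus realized update.** Two things separate this theory from a language model. Muon acts on one draw of $G$, not on an expectation. And the attention of a language model is a softmax with a causal mask, which averages over prefixes and so makes the contributions of nearby tokens almost parallel.

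> **Question.** Under a causal mask, is orthogonalization still row normalization? If not, what is it?

**It is a Hilbert transform over token positions.** Prefix averaging is locally an integration, with Fourier multiplier $1/(i\omega)$. Orthogonalization discards the modulus and keeps the phase $-i\,\mathrm{sgn}\,\omega$. That this phase is the Hilbert transform is classical. We show that it survives random attention scores and finite width, and that it changes what one step can learn.

1. **Failure of the collapse.** At infinite width and sequence length $T$, the realized dominance ratio has order only $\sqrt{\log T}$. The cosine between Muon and row normalization tends to zero (Theorem 1).
2. **Identification of the update.** We prove the Hilbert-transform limit at a Gaussian initialization (Theorem 2). With zero-initialized query and output weights, we find the kernel and spectrum exactly, also when tokens outnumber dimensions (Theorem 3).
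3. **A one-step separation.** From the zero initialization, Muon recalls every target of a batch, while gradient descent and row normalization recall almost none (Theorem 4).

## 2 Related Work

**One-step analyses of Muon.** Wang et al. (2025) find experimentally that the value, output and feed-forward weights gain most from Muon, and explain this by imbalanced class frequencies. Kim et al. (2026) determine, up to logarithms, how many items one damped polar step stores in an associative memory with power-law frequencies. Like our Lemma 5, their proof removes one rank-one term and adds it back. Li et al. (2026) compare one exact polar step with one gradient step at equal frequencies. The keys in these models are orthogonal or independent. Ours are equally frequent but strongly dependent, and the imbalance in the spectrum comes from the mask alone.

**Causal attention and the Cesàro matrix.** Chowdhury (2026) models attention at initialization by the Cesàro matrix to study position bias, and notes that rotary embeddings do not change the law of a score. Li and Yao (2026) study the spectrum of the causal attention matrix itself. Štampach (2022) analyzes the matrix $1/\max(s,t)$ through its tridiagonal inverse, which we also use. The kernel $1/(\pi(k+\frac12))$ is the discrete Hilbert transform of Titchmarsh (1926). Singular value laws for sums of independent rank-one matrices are treated in general by Benaych-Georges (2007); Theorem 3(a) identifies the law that the mask selects. We know of no earlier description of the orthogonalized gradient of causal attention.

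## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\cos(\cdot,\cdot)$ for the Frobenius cosine. The map $\mathrm{RN}$ divides each nonzero row by its norm. As in Deng et al. (2026a), the dominance ratio $R(P)$ is the mean absolute diagonal entry of $P$ divided by its mean absolute off-diagonal entry. The $T\times T$ Cesàro matrix is $C_{ts}=\mathbf 1[s\le t]/t$. The Hilbert transform is

$$\mathcal H\varphi(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(x')}{x-x'}\,dx'.$$

### 3.1 Setup

**Causal softmax attention.** Tokens $X\in\mathbb R^{T\times d}$ and targets $Y\in\mathbb R^{T\times d}$ have rows $x_t$ and $y_t$. The weights are $W_Q,W_K\in\mathbb R^{d_k\times d}$ and $W_V,W_O\in\mathbb R^{d\times d}$. Let $q_t=W_Qx_t$ and $k_s=W_Kx_s$, and fix $\beta\ge0$. The scores are of either of two kinds.

- *Standard:* $a_{ts}=\beta\langle q_t,k_s\rangle/\sqrt{d_k}$, with $d_k=d$.
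- *Normalized:* $a_{ts}=\beta\langle q_t,\Omega_{t-s}k_s\rangle/(\|q_t\|\|k_s\|)$, with $d_k$ fixed. The $\Omega_j$ are any fixed orthogonal matrices, which covers rotary embeddings.

The layer and its loss are

$$A_{ts}=\frac{\mathbf 1[s\le t]\,e^{a_{ts}}}{\sum_{u\le t}e^{a_{tu}}},\qquad Z=XW_V^\top,\qquad E=AZW_O^\top-Y,\qquad \mathcal L=\tfrac12\|E\|_F^2 .$$

A batch of $B$ sequences is stacked into $n=BT$ rows, with $A$ block diagonal.

**Token kernel.** The output and value gradients both have the form

$$G=\Delta^\top A\,\Xi,\qquad (\Delta,\Xi)=(E,Z)\ \text{ for }G_O,\qquad(\Delta,\Xi)=(EW_O,X)\ \text{ for }G_V .$$

So the gradient pairs the error at $t$ with the input at $s$ with weight $A_{ts}$. We measure the same pairing for Muon by the *token kernel*

$$U=\Delta\,\mathrm{polar}(G)\,\Xi^\top .$$

When $n\le d$, the update can be recovered from $U$, $\Delta$ and $\Xi$.

### 3.2 Assumptions

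**Assumption 1 (Gaussian initialization).** $B=1$. The matrices $X,W_V,W_O$ have i.i.d. $\mathcal N(0,1/d)$ entries, $W_Q,W_K$ have i.i.d. $\mathcal N(0,1)$ entries, and all five are independent. The target $Y$ is either an independent copy of $X$, or $X\Phi^\top$ for a fixed orthogonal $\Phi$.

**Assumption 2 (Zero initialization).** $B\ge1$ is arbitrary and the scores are standard. We take $W_Q=0$, $W_O=0$ and $W_V$ a fixed orthogonal matrix. The matrices $X,Y$ are independent with i.i.d. $\mathcal N(0,1/d)$ entries.

Independent targets model next-token prediction with distinct tokens and untied embeddings. Under Assumption 2, $A=I_B\otimes C$ and only $G_O$ is nonzero.

## 4 Main Results

Theorems 1 and 2 are proved in Appendix A, and Theorems 3 and 4 in Appendix B.

### 4.1 Diagonal dominance and row normalization

**Theorem 1.** *Under Assumption 1, let $G=G_O$ and $c=1$, or $G=G_V$ and $c=2$. Then $\mathbb E[GG^\top]$ is a multiple of $I_d$. As $d\to\infty$, $A$ converges in law to a matrix $A_\infty$, and $R(GG^\top)$ and $\cos(\mathrm{polar}(G),\mathrm{RN}(G))$ converge in law to*

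$$R_T=\frac{\operatorname{tr}M}{\mathbb E_{\xi,\xi'}|\xi^\top M\xi'|},\qquad \cos_T=\frac1{\sqrt T}\,\mathbb E_\xi\frac{\xi^\top M^{1/2}\xi}{\sqrt{\xi^\top M\xi}} .$$

*Here $M=A_\infty A_\infty^\top+c(A_\infty A_\infty^\top)^2$, and $\xi,\xi'$ are independent $\mathcal N(0,I_T)$ vectors. As $T\to\infty$,*

$$R_T=\Theta_P\big(\sqrt{\log T}\big),\qquad \cos_T\to0\ \text{ in probability}.$$

The realized ratio therefore saturates in the width. It does diverge with $T$, but the two updates become orthogonal as it does so. The Hessian in $W_O$ is $I_d\otimes(AZ)^\top AZ$, which is exactly row-block diagonal. So the collapse can fail even when both the Hessian and $\mathbb E[GG^\top]$ have the ideal structure.

### 4.2 The Hilbert transform

For a center $t_0$ and a scale $\ell$, discretize $\varphi\in L^2(\mathbb R)$ as the vector $\iota\varphi\in\mathbb R^T$ with entries

$$(\iota\varphi)_t=\sqrt\ell\int_{(t-1-t_0)/\ell}^{(t-t_0)/\ell}\varphi .$$

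**Theorem 2.** *Under Assumption 1, the token kernel of $G_O$ or $G_V$ converges in law to a matrix $U_T$ as $d\to\infty$. Let $T\to\infty$ with $\ell/\sqrt{t_0}\to\infty$ and $\ell/\min(t_0,T-t_0)\to0$. Then for every $\varphi\in C_c^\infty(\mathbb R)$,*

$$\|U_T\,\iota\varphi-\iota\,\mathcal H\varphi\|\to0\quad\text{in probability}.$$

The limit does not depend on the temperature, the key dimension or the rotary embedding. On average, attention weights a whole prefix equally. Muon favors nearby positions, and it gives the future the same weight as the past with the opposite sign.

### 4.3 The exact kernel and spectrum at proportional width

For $\lambda\ge0$ and $\tau>0$, let $w(\tau)$ be the positive root of

$$w-\lambda\operatorname{arcsinh}w=\tau. \tag{1}$$

It is unique because the left side is convex and vanishes at $0$.

**Theorem 3.** *Under Assumption 2, let $T,d\to\infty$ with $n/d\to\lambda\in[0,\infty)$.*

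*(a) The empirical singular value distribution of $2TG_O$ converges weakly in probability to the law $\mu_\lambda$ determined by*

$$\int\frac{\tau}{\tau^2+x^2}\,d\mu_\lambda(x)=\frac1{w(\tau)} .$$

*If $\lambda>0$, then $\mu_\lambda$ has infinite mean and $\cos(\mathrm{polar}(G_O),\mathrm{RN}(G_O))\to0$ in probability. As $\lambda\to\infty$, the law of $x/(\lambda\log\lambda)$ under $\mu_\lambda$ converges to the standard half-Cauchy law.*

*(b) Let $t/T\to\alpha\in(0,1)$ and fix $k\in\mathbb Z$. Within any one sequence, $U_{t,t-k}$ converges in probability to*

$$u(k)=\frac{\mathrm{sgn}(k+\frac12)}{\pi}\int_0^{\zeta_*}e^{-|k+\frac12|\zeta}\left(1-\frac{\lambda\alpha\sinh(\zeta/2)}{\sqrt{1+\alpha^2\sinh^2(\zeta/2)}}\right)d\zeta .$$

*Here $\zeta_*=\infty$ if $\lambda\le1$, and $\alpha\sinh(\zeta_*/2)=1/w(0+)$ otherwise. In particular,*

$$u(k)=\frac1{\pi(k+\frac12)}\ \text{ if }\lambda=0,\qquad \lim_{|k|\to\infty}k\,u(k)=\frac1\pi\ \text{ for every }\lambda .$$

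At $\lambda=0$, the two positions $s=t$ and $s=t+1$ carry $8/\pi^2\approx81\%$ of the squared mass of a row. Adding tokens weakens the kernel at short lags but leaves the constant in its tail unchanged. Part (a) shows that the mask produces a heavy-tailed gradient spectrum from i.i.d. Gaussian data.

### 4.4 One-step memorization

A step *recalls* position $p$ if the new output at $p$ has a larger inner product with $y_p$ than with every other target in the batch. Under Assumption 2 this does not depend on the step size $\eta>0$.

**Theorem 4.** *Under Assumption 2:*

*(a) There is an absolute constant $K$ such that, if $d\ge16n$ and $d\ge KT\log^2d$, one Muon step recalls all $n$ positions with probability at least $1-5e^{-d/(KT)}$.*

*(b) If $T\to\infty$ and $n\le d\le T^3$, the expected fraction of positions recalled by one step of gradient descent, or of row normalization, tends to $0$.*

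For one long sequence, both parts apply throughout $T\log^3T\le d\le T^3$. To see the mechanism, suppose the tokens and the targets are each orthonormal. A gradient step gives target $s$ the score $(CC^\top)_{ts}=1/\max(s,t)$ at position $t$, so all earlier targets tie with the correct one. Muon gives the score $((CC^\top)^{1/2})_{ts}$, which has a strict peak at $s=t$.

### 4.5 Summary and proof sketch

| Quantity | Behavior | Theorem |
|---|---|---|
| Off-diagonal of $\mathbb E[GG^\top]$ | $0$ | 1 |
| Realized ratio $R(GG^\top)$ | $\Theta_P(\sqrt{\log T})$ | 1 |
| Cosine of Muon and row normalization | $\to0$ | 1, 3 |
| Muon's kernel at lag $k$ | $\sim1/(\pi k)$ | 2, 3 |
| Singular values for large $\lambda$ | half-Cauchy | 3 |
| Fraction recalled by Muon | $1$ | 4 |
| Fraction recalled by the other two steps | $\to0$ | 4 |

At infinite width, $U$ is $\mathrm{polar}(A)$ times a factor that is negligible on short windows. After rescaling, $A$ converges to integration in the strong resolvent sense, and polar factors pass to this limit. At proportional width, a leave-one-out argument shows that $U$ is entrywise close to a scalar function of $C$. We evaluate that function using the fact that $C^{-1}$ is a difference operator. Memorization follows from a maximum principle for $(CC^\top)^{-1}$ and a concentration bound that does not depend on the condition number.

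## 5 Conclusion and Limitations

**Conclusion.** For the value and output weights of causal attention at initialization, orthogonalization acts on token positions as a Hilbert transform. This operation is invisible in $\mathbb E[GG^\top]$, and row normalization does not reproduce it. The moment formulas of Deng et al. (2026a) are unaffected. What fails is the step from those formulas to the update.

**Limitations.** We treat one head of full value dimension, Gaussian tokens, the exact polar factor and the first step. Query and key gradients, depth and repeated tokens are not covered, and we report no experiments. Theorems 1 and 2 send $d\to\infty$ before $T$. Theorems 3 and 4 use uniform attention, on which the tie behind Theorem 4(b) depends.

## References

- F. Benaych-Georges (2007). Infinitely divisible distributions for rectangular free convolution: classification and matricial interpretation. *Probab. Theory Related Fields* 139.
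- J. Bernstein and L. Newhouse (2024). Old optimizer, new norm: an anthology. arXiv:2409.20325.
- B. D. Chowdhury (2026). Lost in the middle at birth: an exact theory of Transformer position bias. arXiv:2603.10123.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- S. Deng, G. Goyal, T. Pang, S. Yu and Y. Yang (2026a). How does orthogonalization adapt to the neural network Hessian structure? arXiv:2610.28975.
- S. Deng et al. (2026b). RMNP: row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527.
- Z. Du and W. Su (2026). The Newton–Muon optimizer. arXiv:2604.01472.
- K. Jordan et al. (2024). Muon: an optimizer for hidden layers in neural networks. Blog post.
- J. Kim, E. Nichani, D. Wu, A. Bietti and J. D. Lee (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
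- C. Li, J. Gai, A. Risteski, J. M. Springer and A. Raghunathan (2026). Pretraining data scale reverses the Muon-AdamW fine-tuning gap. arXiv:2611.03633.
- M. Li and J. Yao (2026). Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778.
- R.-C. Li (1997). Relative perturbation bounds for the unitary polar factor. *BIT* 37.
- M. Reed and B. Simon (1980). *Methods of Modern Mathematical Physics* I.
- F. Štampach (2022). The Hilbert $L$-matrix. arXiv:2107.10694.
- E. C. Titchmarsh (1926). Reciprocal formulae involving series and integrals. *Math. Z.* 25.
- S. Wang et al. (2025). Muon outperforms Adam in tail-end associative memory learning. arXiv:2509.26030.

## Appendix A. Gaussian Initialization

### A.1 Setup and standing assumption

Assumption 1 is in force. Constants may depend on $\beta$ and, for normalized scores, on $d_k$. For an operator $F$, put

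$$\mathcal S(F)=\begin{pmatrix}0&F\\F^*&0\end{pmatrix}.$$

We write $f(F)$ for $f$ applied to the nonzero singular values of $F$. For odd $f$ we have $f(\mathcal S(F))=\mathcal S(f(F))$, and $f=\mathrm{sgn}$ gives the polar factor. Both appendices use Hardy's inequality $\|C\|\le2$ and the identities

$$(CC^\top)_{st}=\frac1{\max(s,t)},\qquad C^{-\top}e_s=s\,e_s-(s-1)e_{s-1}. \tag{2}$$

### A.2 Preliminary lemmas

**Lemma 1.** *Let $S$ be self-adjoint on a separable Hilbert space, with trivial kernel and core $\mathcal D$. Let each $S_j$ be bounded and self-adjoint. Suppose that for every $v\in\mathcal D$ there are $v_j\to v$ with $S_jv_j\to Sv$. Then $f(S_j)\to f(S)$ strongly for every bounded $f$ that is continuous off $0$. The same holds with all limits taken in probability.*

**Proof.** We have $(S_j\pm i)^{-1}(S\pm i)v=v_j+o(1)\to v$, and $(S\pm i)\mathcal D$ is dense. This is strong resolvent convergence, which gives the claim for bounded continuous $f$ (Reed and Simon, 1980, Theorems VIII.19–20).

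For general $f$, take a continuous cutoff $0\le\chi\le1$ that equals $1$ near $0$ and is supported in $[-\epsilon,\epsilon]$. Then $f(1-\chi)$ is continuous, and

$$\limsup_j\|(f\chi)(S_j)v\|\le\|f\|_\infty\|\chi(S)v\|.$$

The right side tends to $0$ with $\epsilon$ because $\ker S=0$. In the random case, use a countable graph-dense subset of $\mathcal D$ and pass to almost surely convergent subsequences. ∎

**Lemma 2.** *As $d\to\infty$, $A$ converges in law to $A_\infty=\Lambda^{-1}(C+N)$, where $\Lambda$ is positive diagonal and the following hold uniformly in $T$.*

*(i) If $v$ is deterministic and supported on $\{t\ge t_1\}$, then $Nv$, $N^\top v$ and $(\Lambda-I)v$ have norm $O_P(\|v\|/\sqrt{t_1})$.*

*(ii) $\|\Lambda^{-1}\|$ and $\|A_\infty\|$ are $O_P(1)$, and $\sum_{t>k}\|A_\infty^\top e_t\|^2=O_P(\sum_{k<t\le T}1/t)$.*

**Proof.** We have $XX^\top\to I_T$. Standard scores therefore converge to i.i.d. $\mathcal N(0,\beta^2)$ variables, by the central limit theorem. For normalized scores, the query and key directions converge to independent uniform unit vectors. In both cases the limiting variables $\kappa_{ts}=e^{a_{ts}}/\mathbb Ee^{a_{ts}}$ are i.i.d. along each row and along each column. Set

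$$N_{ts}=\mathbf 1[s\le t]\,\frac{\kappa_{ts}-1}t,\qquad\Lambda_{tt}=\frac1t\sum_{s\le t}\kappa_{ts}.$$

Part (i) follows from

$$\mathbb E\|Nv\|^2=\operatorname{Var}\kappa\sum_sv_s^2\sum_{t\ge s}t^{-2},\qquad\mathbb E\|N^\top v\|^2=\mathbb E\|(\Lambda-I)v\|^2=\operatorname{Var}\kappa\sum_t\frac{v_t^2}t .$$

By Chernoff's bound, $\Pr(\Lambda_{tt}\le\frac12)$ decays exponentially in $t$. Since each $\Lambda_{tt}>0$, we get $\|\Lambda^{-1}\|=O_P(1)$. Row $t$ of $C+N$ has expected squared norm $\mathbb E\kappa^2/t$, which gives the last claim.

For normalized scores, $0\le A_\infty\le e^{2\beta}C$ entrywise, so $\|A_\infty\|\le2e^{2\beta}$. For standard scores, independence gives

$$\mathbb E\|NN^\top\|_F^2=O\Big(\sum_tt^{-2}+\sum_{s<t}s^{-1}t^{-2}\Big)=O(1),$$

so again $\|A_\infty\|=O_P(1)$. ∎

**Lemma 3.** *The law of $GG^\top$ is invariant under orthogonal conjugation. As $d\to\infty$, its $T$ nonzero eigenvalues converge in law to those of $M$, and $U$ converges in law to*

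$$U_T=\mathrm{polar}(A_\infty)\,(I+cA_\infty^\top A_\infty)^{1/2}.$$

**Proof.** Let $O$ be orthogonal. The map $(W_V,W_O)\mapsto(O^\top W_V,W_OO)$ preserves the law and sends $G_V$ to $O^\top G_V$. The map $(Y,W_O)\mapsto(YO,O^\top W_O)$ does the same for $G_O$. If $Y=X\Phi^\top$, we realize $Y\mapsto YO$ by multiplying $X,W_Q,W_K,W_V$ on the right by $\Phi^\top O\Phi$.

The matrix $W=W_O$ is independent of $(A,Z,Y)$ and is bi-orthogonally invariant. It satisfies $\|W\|=O_P(1)$ and $d^{-1}\operatorname{tr}(W^\top W)^j\to j$ for $j=1,2$. Hence, for bounded vectors $a,b$ independent of $W$,

$$a^\top(W^\top W)^jb=j\,a^\top b+o_P(1)\quad(j=1,2).$$

The same holds for $WW^\top$, while $a^\top Wb$ and $a^\top WW^\top Wb$ are $o_P(1)$. Expanding $\Delta\Delta^\top$ gives

$$K_1:=\Delta\Delta^\top=I+cAA^\top+o_P(1),\qquad K_2:=\Xi\Xi^\top=I+o_P(1).$$

The matrices $K_1^{-1/2}\Delta$ and $K_2^{-1/2}\Xi$ have orthonormal rows. So $G$ has the nonzero singular values of $F=K_1^{1/2}AK_2^{1/2}$, and $U=K_1^{1/2}\,\mathrm{polar}(F)\,K_2^{1/2}$. The limit $(I+cA_\infty A_\infty^\top)^{1/2}A_\infty$ of $F$ is invertible and has the same polar factor as $A_\infty$. The continuous mapping theorem finishes the proof. ∎

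### A.3 Proofs

From here on, write $A$ for $A_\infty$.

**Proof of Theorem 1.** *Step 1: the width limit.* Invariance makes $\mathbb E[GG^\top]$ scalar. It also lets us take the $T$ eigenvectors to be the rows of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$. Here $\Gamma$ is a standard Gaussian $T\times d$ matrix with columns $\xi_a$, independent of the eigenvalues. Couple the eigenvalues so that they converge, and write $M$ in its eigenbasis. Since $\Gamma\Gamma^\top/d\to I$,

$$d\,\big((GG^\top)^r\big)_{ab}=\xi_a^\top\big(M^r+o_P(1)\big)\xi_b\qquad(r=\tfrac12,1),$$

with an error matrix that does not depend on $a,b$. Moreover,

$$\cos(\mathrm{polar}(G),\mathrm{RN}(G))=\frac1{\sqrt{d\operatorname{rank}G}}\sum_a\frac{((GG^\top)^{1/2})_{aa}}{\sqrt{(GG^\top)_{aa}}}. \tag{3}$$

The laws of large numbers for means and for U-statistics give both limits.

*Step 2: the ratio.* The $L^1$ and $L^2$ norms of a Gaussian chaos are comparable, so $R_T\asymp\operatorname{tr}M/\|M\|_F$. Row $t$ of $A$ is a probability vector on $t$ points, so $\operatorname{tr}M\ge\log T$. Lemma 2(ii) gives $\|M\|=O_P(1)$ and $\operatorname{tr}M=O_P(\log T)$, and hence $\|M\|_F^2=O_P(\log T)$.

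For the matching lower bound, take a block $I=(m,2m]\subset[1,T]$. The vector $A^\top\mathbf 1_I$ has sum $m$ and at most $2m$ nonzero entries, so $\|A^\top\mathbf 1_I\|^2\ge m/2$. The diagonal block of $AA^\top$ on $I$ therefore has norm at least $\frac12$. Summing over dyadic blocks gives

$$\|M\|_F^2\ge\|AA^\top\|_F^2\ge\tfrac14\lfloor\log_2T\rfloor .$$

*Step 3: the cosine.* Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M$. Put $k=\lceil\epsilon T\rceil$ and

$$\rho=\frac{\sum_{j>k}m_j\xi_j^2}{\sum_jm_j\xi_j^2}\in[0,1].$$

Cauchy–Schwarz, applied separately to $j\le k$ and $j>k$, gives $\cos_T\le\sqrt{k/T}+\sqrt{\mathbb E_\xi\rho}$.

By Eckart–Young and Lemma 2(ii),

$$\sum_{j>k}m_j\le(1+c\|A\|^2)\sum_{t>k}\|A^\top e_t\|^2=O_P(1).$$

Given $M$, the denominator of $\rho$ has mean $\operatorname{tr}M\ge\log T$ and variance at most $2\|M\|\operatorname{tr}M$, so it diverges in probability. Thus $\cos_T\le\sqrt\epsilon+o_P(1)$ for every $\epsilon>0$. ∎

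**Proof of Theorem 2.** We have $\iota\iota^*=I$, and $\iota^*\iota\to I$ strongly. Let $\partial^{-1}$ be the Fourier multiplier $1/(i\omega)$ on $L^2(\mathbb R)$. It is skew-adjoint and injective, and its polar factor is $\mathcal H$. Since $C_c^\infty$ is a core for $\partial$, the set $\{\varphi':\varphi\in C_c^\infty\}$ is a core for $\partial^{-1}$.

Fix $\varphi\in C_c^\infty$. Put $v=\iota(\varphi')$ and $\tilde v_t=(t/t_0)v_t$. Both vectors are supported on $|t-t_0|=O(\ell)$, and $\|\tilde v-v\|\to0$. Telescoping gives

$$(Cv)_t=\frac{\sqrt\ell}{t}\,\varphi\Big(\frac{t-t_0}\ell\Big),\qquad(C^\top\tilde v)_s=-\frac{\sqrt\ell}{t_0}\,\varphi\Big(\frac{s-1-t_0}\ell\Big).$$

Let $\tilde A=(t_0/\ell)A$. Lemma 2 and $\sqrt{t_0}/\ell\to0$ now give, in norm,

$$\tilde Av=\iota\varphi+o_P(1),\qquad\tilde A^\top(\Lambda\tilde v)=-\iota\varphi+o_P(1),\qquad\Lambda\tilde v=v+o_P(1).$$

These are the hypotheses of Lemma 1 for $\mathcal S(\iota^*\tilde A\iota)$ and $\mathcal S(\partial^{-1})$. Taking $f=\mathrm{sgn}$ yields $\|\mathrm{polar}(A)\iota\varphi-\iota\mathcal H\varphi\|\to0$ in probability.

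Finally, $\sqrt{1+c\sigma^2}-1\le\sqrt c\,\sigma$ for $\sigma\ge0$, and $\|C\iota\varphi\|^2=O(\ell/t_0)$. Lemmas 2 and 3 give

$$\|(U_T-\mathrm{polar}(A))\,\iota\varphi\|\le\sqrt c\,\|A\,\iota\varphi\|=O_P\big(\sqrt{\ell/t_0}\big),$$

which tends to $0$. ∎

## Appendix B. Zero Initialization

### B.1 Setup and standing assumption

Assumption 2 is in force, so $A=I_B\otimes C$ and $Z$ has i.i.d. $\mathcal N(0,1/d)$ entries. Write $G=-G_O=Y^\top AZ$, so that $U=Y\,\mathrm{polar}(G)Z^\top$. Take a blockwise SVD $A=P\,\mathrm{diag}(\sigma_j)Q^\top$. Then

$$G=\sum_{j=1}^n\sigma_ju_jv_j^\top,\qquad\tilde U:=P^\top UQ,\qquad\tilde U_{ij}=u_i^\top\mathrm{polar}(G)v_j,$$

where $u_j=Y^\top Pe_j$ and $v_j=Z^\top Qe_j$ are independent $\mathcal N(0,I/d)$ vectors. By (2) and Hardy's inequality, $1/(2T)\le\sigma_j\le2$.

Let $\rho_j$ be the spectral measure of $\mathcal S(G)$ at the vector $(u_j,v_j)/\sqrt2$. For $\tau>0$ define

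$$g=g(\tau)=\frac\tau d\operatorname{tr}(GG^\top+\tau^2)^{-1},\qquad m_j(\tau)=\int\frac{d\rho_j(x)}{x-i\tau}.$$

Then $\operatorname{Re}m_j=u_j^\top G(G^\top G+\tau^2)^{-1}v_j$, and so

$$1-\tau g=\frac1d\sum_j\sigma_j\operatorname{Re}m_j,\qquad\tilde U_{jj}=\int\mathrm{sgn}\,d\rho_j=\frac2\pi\int_0^\infty\operatorname{Re}m_j\,d\tau. \tag{4}$$

### B.2 Preliminary lemmas

**Lemma 4.** *$\mathbb E\tilde U$ is diagonal. For deterministic unit vectors $a,b$,*

$$\mathbb E\Big(\sum_{i\ne j}a_ib_j\tilde U_{ij}\Big)^2\le2\max_ia_i^2\;\mathbb E\|U\|^2 .$$

**Proof.** Multiplying each pair $(u_j,v_j)$ by a sign $\varepsilon_j$ preserves $G$ and the joint law, and multiplies $\tilde U_{ij}$ by $\varepsilon_i\varepsilon_j$. Averaging over signs proves the first claim. It also bounds the second moment by $2\sum_{i\ne j}a_i^2b_j^2\,\mathbb E\tilde U_{ij}^2$. Now use $\sum_i\tilde U_{ij}^2\le\|U\|^2$. ∎

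**Lemma 5.** *For arbitrary deterministic $\sigma_1,\dots,\sigma_n>0$, let $\delta_j=\mathbb E|m_j-(\sigma_j-i/g)^{-1}|$. With absolute constants:*

*(i) $\delta_j=O\big((1+\sigma_j/\tau)/(\tau\sqrt d)\big)$.*

*(ii) If $d\ge\max(2n,20)$, then $\delta_j=O\big(1/((\tau+\sigma_j)\sqrt d)\big)$.*

**Proof.** Drop the index $j$ and put $G'=G-\sigma uv^\top$. Let $F=\mathrm{diag}(u,v)\in\mathbb R^{2d\times2}$, and let $J$ be the $2\times2$ swap matrix. Define

$$\Gamma=F^\top(\mathcal S(G)-i\tau)^{-1}F,\qquad\Gamma'=F^\top(\mathcal S(G')-i\tau)^{-1}F=igI+\mathcal E .$$

Given $G'$, the matrix $\Gamma'$ has mean $ig'I$, where $g'$ is computed from $G'$. Its entries have variance at most $2/(\tau^2d)$. Interlacing gives $|g-g'|\le1/(\tau d)$. Hence $\mathbb E\|\mathcal E\|^2=O(1/(\tau^2d))$.

The resolvent identity reads $\Gamma=\Gamma'(I-\sigma J\Gamma)$. It rearranges to

$$\Gamma-ig(I+i\sigma gJ)^{-1}=(I+i\sigma gJ)^{-1}\,\mathcal E\,(I-\sigma J\Gamma).$$

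The quadratic form of the left side at $(1,1)/\sqrt2$ is $m-(\sigma-i/g)^{-1}$. On the right,

$$\|(I+i\sigma gJ)^{-1}\|=(1+\sigma^2g^2)^{-1/2},\qquad\|\Gamma\|\le\|F\|^2/\tau .$$

Cauchy–Schwarz gives (i).

If $d\ge2n$, the kernel of $G$ forces $g\ge1/(2\tau)$, so $(1+\sigma^2g^2)^{-1/2}\le3\tau/(\tau+\sigma)$. Let $u^\perp,v^\perp$ be the projections of $u,v$ onto $\ker G'^\top$ and $\ker G'$. These spaces have dimension at least $d/2\ge10$. Since $\operatorname{Im}\Gamma'\succeq\tau^{-1}\mathrm{diag}(\|u^\perp\|^2,\|v^\perp\|^2)$,

$$\|I-\sigma J\Gamma\|=\|\Gamma'^{-1}\Gamma\|\le\frac{\|F\|^2}{\min(\|u^\perp\|^2,\|v^\perp\|^2)} .$$

The right side is bounded in $L^2$, which gives (ii). ∎

**Lemma 6.** *Let $t/T\to\alpha\in(0,1)$, and define $\mathcal J$ on $\ell^2(\mathbb Z)$ by $\mathcal Je_s=\frac\alpha2(e_s-e_{s-1})$.*

*(i) The measure that gives mass $P_{tj}^2$ to each point $2T\sigma_j$ converges weakly to $\nu_\alpha$, the law of $1/(\alpha\sin(\theta/2))$ with $\theta$ uniform on $(0,\pi)$.*

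*(ii) If $f$ is bounded and continuous on $(0,\infty)$ and $\check f(r)=f(1/r)$, then $f(2TC)_{t,t-k}\to\langle e_0,\check f(\mathcal J)e_{-k}\rangle$.*

**Proof.** Recenter $C^{-\top}/(2T)$ at $t$ and extend it by zero. By (2), it and its adjoint converge to $\mathcal J$ and $\mathcal J^*$ on finitely supported vectors. It has the singular vectors of $2TC$ and the reciprocal singular values. The operator $\mathcal J\mathcal J^*=\mathcal J^*\mathcal J$ has symbol $\alpha^2\sin^2(\theta/2)$, so its kernel is trivial. Apply Lemma 1 to even functions for (i) and to odd functions for (ii). ∎

**Lemma 7.** *Let $p$ be the $t$-th position of its sequence. For $g>0$ put $h=g^2((AA^\top)^{-1}+g^2)^{-1}e_p$. Then for all $p'\ne p$,*

$$h_p-h_{p'}\ge\Big(\frac{g^2}{g^2+2(t+1)^2}\Big)^2 .$$

**Proof.** The vector $h$ vanishes outside the sequence of $p$, so we work inside that sequence. By (2), $L=(CC^\top)^{-1}$ is tridiagonal with $L_{s,s+1}=-s(s+1)$, $L_{ss}\le2s^2$ and nonnegative row sums. Hence $h\ge0$, and the equation $(L+g^2)h=g^2e_t$ gives

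$$h_t\ge\frac{g^2}{g^2+2t^2},\qquad h_s\le\frac{2s^2}{g^2+2s^2}\max(h_{s-1},h_{s+1})\quad(s\ne t),$$

with $h_0=h_{T+1}=0$. So $h$ has no positive local maximum other than $t$, and it decreases away from $t$. Applying the second bound at $s=t\pm1$, and then the first, proves the claim. ∎

The next lemma is a variant of the multiplicative perturbation bound of R.-C. Li (1997).

**Lemma 8.** *Let $n\le d$, and let $Y,Z,Y',Z'\in\mathbb R^{n\times d}$ have all $n$ singular values at least $\frac12$. Put $\epsilon^2=\|Y-Y'\|_F^2+\|Z-Z'\|_F^2$. Then*

$$\|\mathrm{polar}(Y^\top AZ)-\mathrm{polar}(Y'^\top AZ')\|_F\le4\epsilon .$$

**Proof.** Let $F=\mathrm{diag}(Y^\top,Z^\top)$ and $S=F\mathcal S(A)F^\top=\mathcal S(Y^\top AZ)$. Define $F',S'$ likewise. The matrices

$$D_1=\big((F-F')F'^{+}\big)^\top,\qquad D_2=(F'-F)F^+$$

have Frobenius norm at most $2\epsilon$, and $S'(I+D_1)=F'\mathcal S(A)F^\top=(I+D_2)S$. For eigenpairs $(x,\psi)$ of $S$ and $(x',\psi')$ of $S'$, it follows that

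$$(x'-x)\,\psi'^\top\psi=x\,\psi'^\top D_2\psi-x'\,\psi'^\top D_1\psi .$$

If $\mathrm{sgn}\,x\ne\mathrm{sgn}\,x'$, then $|x'-x|=|x|+|x'|>0$, so $|\psi'^\top\psi|\le\max_i|\psi'^\top D_i\psi|$. Summing over both eigenbases gives

$$\|\mathrm{sgn}\,S-\mathrm{sgn}\,S'\|_F^2\le4(\|D_1\|_F^2+\|D_2\|_F^2)\le32\epsilon^2.$$

The left side is twice the squared distance between the polar factors. ∎

### B.3 Proof of Theorem 3

In this proof we multiply $G$ and every $\sigma_j$ by $2T$, which does not change $U$.

*Step 1: the spectrum.* Averaging Lemma 6(i) over $t$ shows that the empirical law of the $\sigma_j$ tends to $\nu=\int_0^1\nu_\alpha\,d\alpha$. For $w>0$,

$$\int\frac{\sigma^2}{\sigma^2+w^2}\,d\nu=\int_0^1\frac{d\alpha}{\sqrt{1+w^2\alpha^2}}=\frac{\operatorname{arcsinh}w}{w}.$$

Fix $\tau$, and let

$$H(z)=\tau z+\lambda\int\frac{\sigma^2z^2}{1+\sigma^2z^2}\,d\nu .$$

This function has slope at least $\tau$ on $z\ge0$, and $H(1/w(\tau))=1$ by (1).

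Delete from $G$ the terms with $\sigma_j>L$, and let $g_L$ be the resulting value of $g$. Interlacing gives $|g-g_L|\le\#\{j:\sigma_j>L\}/(\tau d)$. By (4) and Lemma 5(i),

$$1-\tau g_L=\frac1d\sum_{\sigma_j\le L}\frac{\sigma_j^2g_L^2}{1+\sigma_j^2g_L^2}+o_P(1).$$

As a function of $g_L\in[0,1/\tau]$, the normalized sum converges uniformly. Thus $|H(g_L)-1|\le\lambda\nu([L,\infty))+o_P(1)$. Letting $L\to\infty$ gives $g(\tau)\to1/w(\tau)$ in probability.

Now $ig(\tau)$ is the Stieltjes transform at $i\tau$ of the symmetrized singular value distribution. Since $\tau/w(\tau)\to1$ as $\tau\to\infty$, no mass escapes, and weak convergence follows.

*Step 2: the rest of (a).* For $\lambda>0$,

$$\frac\pi2\int x\,d\mu_\lambda=\int_0^\infty\Big(1-\frac\tau w\Big)d\tau=\lambda\int_0^\infty\frac{\operatorname{arcsinh}w}w\,d\tau=\infty .$$

With $b=\lambda\log\lambda$, equation (1) gives $w(b\tau)/b\to\tau+1$ as $\lambda\to\infty$. The function $1/(\tau+1)$ is the transform of the half-Cauchy law.

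For the cosine, let $\Pi$ project onto the left singular vectors with singular value above $L$. The $a$-th summand of (3) is at most

$$\|\Pi e_a\|+\min\big(1,L/\sqrt{(GG^\top)_{aa}}\big).$$

The first terms average to at most $\mu_\lambda([L,\infty))^{1/2}+o_P(1)$. For any $L'$, the entry $(GG^\top)_{aa}$ is at least the same entry of $GG^\top$ with its eigenvalues capped at $L'$. By orthogonal invariance, that entry tends in probability to $\int\min(x^2,L')\,d\mu_\lambda$, which is unbounded in $L'$. So the second terms average to $o_P(1)$. Since $\operatorname{rank}G/d\to\min(\lambda,1)>0$, letting $L\to\infty$ proves the claim.

*Step 3: reduction to a function of $C$.* Take any sequence of indices with $\sigma_j\to\sigma\in(0,\infty)$. By Lemma 5(i) and Step 1, $m_j(\tau)\to m(\tau):=1/(\sigma-iw(\tau))$ in probability. The mass of $\rho_j$ tends to $1$, and $-i\tau m(\tau)\to1$ as $\tau\to\infty$. So $\rho_j$ converges weakly in probability to a probability measure with transform $m$. That measure has no atom at $0$, because $|\tau m(\tau)|\le\tau/\sigma$. Hence, by (4),

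$$\tilde U_{jj}\to f(\sigma):=\frac2\pi\int_0^\infty\frac{\sigma\,d\tau}{\sigma^2+w(\tau)^2}.$$

Since $w(\tau)\ge\tau$, the function $f$ is continuous with values in $[0,1]$. Since $|\tilde U_{jj}|\le\|u_j\|\|v_j\|$, the quantity $\mathbb E(\tilde U_{jj}-f(\sigma_j))^2$ is bounded, and it tends to $0$ uniformly for $\sigma_j$ in compact sets.

Write $U_{t,t-k}=a^\top\tilde Ub$ with $a=P^\top e_t$ and $b=Q^\top e_{t-k}$. By Cauchy–Schwarz and the tightness in Lemma 6(i),

$$\sum_ja_jb_j\big(\tilde U_{jj}-f(\sigma_j)\big)\to0\quad\text{in }L^2 .$$

Since $\nu_\alpha$ has no atoms, $\max_ja_j^2\to0$. Also $\mathbb E\|U\|^2\le\mathbb E\|Y\|^2\|Z\|^2=O(1)$. So Lemma 4 removes the off-diagonal terms, and

$$U_{t,t-k}=f(2TC)_{t,t-k}+o_P(1).$$

*Step 4: evaluation.* By Lemma 6(ii) and Fubini's theorem, the limit is

$$\frac2\pi\int_0^\infty\big\langle e_0,(I+w^2\mathcal J\mathcal J^*)^{-1}\mathcal Je_{-k}\big\rangle\,d\tau .$$

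Define $\zeta$ by $\alpha\sinh(\zeta/2)=1/w$. The inverse above is convolution with $\tanh(\zeta/2)\,e^{-\zeta|\cdot|}$, as substitution in the three-term recurrence shows. The integrand therefore equals

$$\frac\alpha2\tanh\frac\zeta2\,\big(e^{-\zeta|k|}-e^{-\zeta|k+1|}\big)=\mathrm{sgn}(k+\tfrac12)\,\frac{\alpha\sinh^2(\zeta/2)}{\cosh(\zeta/2)}\,e^{-\zeta|k+\frac12|}.$$

By (1),

$$|d\tau|=\Big(1-\frac\lambda{\sqrt{1+w^2}}\Big)\frac{\cosh(\zeta/2)}{2\alpha\sinh^2(\zeta/2)}\,|d\zeta| .$$

Also $w(0+)=0$ exactly when $\lambda\le1$. This gives the formula for $u(k)$. The bracket in that formula is bounded and tends to $1$ as $\zeta\to0$, so $k\,u(k)\to1/\pi$. ∎

### B.4 Proof of Theorem 4

**Part (a).** Let $p$ be the $t$-th position of its sequence, so that $\|A^\top e_p\|=t^{-1/2}$. Position $p$ is recalled if, for all $p'\ne p$, the margin

$$\Psi=(e_p-e_{p'})^\top UA^\top e_p$$

is positive.

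*Step 1: the mean.* Integrate Lemma 5(ii) over $\tau\le\sqrt d$, using $\sigma_j\ge1/(2T)\ge1/d$. For $\tau>\sqrt d$, use $|\operatorname{Re}m_j|\le\|u_j\|\|v_j\|\|G\|/\tau^2$ and $\sigma_jg^2\le2/\tau^2$. With (4), this gives, uniformly in $j$,

$$\mathbb E\tilde U_{jj}=\frac2\pi\,\mathbb E\int_0^\infty\frac{\sigma_jg^2}{1+\sigma_j^2g^2}\,d\tau+O\Big(\frac{\log d}{\sqrt d}\Big).$$

By Lemma 4, $\mathbb E\tilde U$ is diagonal. So, with $h$ as in Lemma 7,

$$\mathbb E\Psi=\frac2\pi\,\mathbb E\int_0^\infty(h_p-h_{p'})\,d\tau+O\Big(\frac{\log d}{\sqrt{td}}\Big).$$

The integrand is nonnegative. For $\tau\le1/(4(t+1))$ we have $g\ge1/(2\tau)\ge2(t+1)$, so the integrand is at least $4/9$. The main term is thus at least $1/(9\pi t)$. For $K$ large, $\mathbb E\Psi\ge1/(40t)$.

*Step 2: concentration.* Write $\Psi\sqrt{t/2}=a^\top Ub$ with unit vectors $a,b$. Its mean is at least $1/(57\sqrt T)$, and its second moment is at most $\mathbb E\|Y^\top a\|^2\|Z^\top b\|^2=1$.

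Let $\mathcal G$ be the event that all singular values of $Y$ and $Z$ lie in $[\frac12,2]$. For each matrix, they lie within $\sqrt{n/d}+r$ of $1$ with probability at least $1-2e^{-dr^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $r=\frac14$ gives $\Pr(\mathcal G^c)\le4e^{-d/32}$.

On $\mathcal G$, the function $a^\top Ub$ is bounded by $4$, and by Lemma 8 it is $20$-Lipschitz in $(Y,Z)$. Extend it to a function $\Psi_0$ with the same two bounds on the whole space. The mean changes by at most $5\Pr(\mathcal G^c)^{1/2}$, so $\mathbb E\Psi_0\ge1/(100\sqrt T)$ for $K$ large. Gaussian concentration gives $\Pr(\Psi_0\le0)\le e^{-c_0d/T}$ with an absolute $c_0>0$.

A union bound over pairs bounds the failure probability by $4e^{-d/32}+n^2e^{-c_0d/T}$. This is at most $5e^{-d/(KT)}$ for $K$ large.

**Part (b).** Fix $\epsilon>0$ and an integer $k\ge1$. Let $p$ be the $t$-th position of its sequence, with $t\ge\epsilon T$. It suffices to show that $p$ is recalled with probability at most $1/(k+1)+o(1)$. Constants may depend on $\epsilon$ and $k$.

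*Step 1: the scores.* Put $\bar Z=AZ$, $\Sigma=\bar Z\bar Z^\top$, $m=\Sigma e_p$ and $\varrho=\|\bar Z\|_F$. The vectors $\xi_a=\sqrt d\,Ye_a$ are i.i.d. $\mathcal N(0,I_n)$. Up to a common positive factor, the score of target $p'$ at position $p$ is $\sum_a(\xi_a)_{p'}\,\phi(\xi_a)$, where

$$\phi(\xi)=m^\top\xi\ \text{ (gradient descent)},\qquad\phi(\xi)=\frac{\varrho\,m^\top\xi}{\|\bar Z^\top\xi\|}\ \text{ (row normalization)}.$$

Let $\mathcal V$ be the space of vectors supported on $\{p-k,\dots,p\}$ with zero sum. For a unit vector $e\in\mathcal V$, the definition of $C$ and (2) give

$$\|A^\top e\|=O(T^{-1}),\qquad e_p^\top AA^\top e=0,\qquad\|AA^\top e\|=O(T^{-3/2}).$$

Also $\|AA^\top e_p\|\ge T^{-1/2}$ and $\|A\|_F^2\sim B\log T=o(d)$. For deterministic $x,x'$ we have $\mathbb E(x^\top(ZZ^\top-I)x')^2\le2\|x\|^2\|x'\|^2/d$. It follows that $\varrho^2/(B\log T)\to1$ in probability, and that

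$$\|\bar Z^\top e\|=O_P(T^{-1}),\qquad m^\top e=O_P\Big(\frac{1}{T^{3/2}\sqrt d}\Big),\qquad\|\Sigma e\|=O_P\Big(T^{-3/2}+\frac\varrho{T\sqrt d}\Big). \tag{5}$$

With probability tending to one, we also have $\|m\|\ge\frac12T^{-1/2}$ and $\|\bar Z\|\le6$. Condition on $Z$. After discarding an event of arbitrarily small probability, we may treat all these bounds as deterministic on a basis of $\mathcal V$.

*Step 2: three estimates.* Split $\xi=\xi^\circ+\xi^{\mathcal V}$, where $\xi^{\mathcal V}$ is the projection onto $\mathcal V$. We claim:

1. $\phi(\xi^\circ)/\|m\|$ converges in law to $\mathcal N(0,1)$.
2. $\|\phi(\xi)-\phi(\xi^\circ)\|_{L^4}=o(\|m\|)$.
3. $\mathbb E[(e^\top\xi)\,\phi(\xi)]=o(\|m\|/\sqrt d)$.

For gradient descent, all three follow from the bound on $m^\top e$.

For row normalization, put $r=\|\bar Z^\top\xi\|$ and $r^\circ=\|\bar Z^\top\xi^\circ\|$. The quadratic form $r^2$ has trace $\varrho^2\to\infty$ and eigenvalues at most $36$, so $r/\varrho\to1$ in probability. Concavity of the logarithm gives

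$$\mathbb Ee^{-\theta r^2}\le(1+72\theta)^{-\varrho^2/72}\qquad(\theta\ge0).$$

The right side is the Laplace transform of a Gamma law with mean $\varrho^2$ and diverging shape. Hence $\varrho/r$ is eventually bounded in each $L^q$. The same argument applies to $r^\circ$, and $|r-r^\circ|=O(1/T)$ in each $L^q$ by (5). This proves claim 1. It also proves claim 2, because

$$\phi(\xi)-\phi(\xi^\circ)=\frac{\varrho\,m^\top\xi^{\mathcal V}}r+\frac{\varrho\,(m^\top\xi^\circ)(r^\circ-r)}{r\,r^\circ}.$$

For claim 3, Gaussian integration by parts gives

$$\mathbb E[(e^\top\xi)\phi(\xi)]=\varrho\,\mathbb E\Big[\frac{m^\top e}r-\frac{(m^\top\xi)(\xi^\top\Sigma e)}{r^3}\Big]=O\Big(|m^\top e|+\frac{\|m\|\|\Sigma e\|}{\varrho^2}\Big).$$

This is $o(\|m\|/\sqrt d)$ by (5), since $d\le T^3$ and $\varrho\to\infty$.

*Step 3: the comparison.* The ranking of the targets $p-k,\dots,p$ is determined by the vector $\sum_a\xi_a^{\mathcal V}\phi(\xi_a)$. Replace each $\phi(\xi_a)$ by $\phi(\xi_a^\circ)$. This changes the vector by $o_P(\sqrt d\,\|m\|)$: claim 3 bounds the mean of the change, and claim 2 bounds its variance.

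Given all the $\xi_a^\circ$, the modified vector is an isotropic Gaussian on $\mathcal V$ with variance $\sum_a\phi(\xi_a^\circ)^2$. By claim 1, this variance exceeds $d\|m\|^2/10$ with probability tending to one. So the original vector, divided by the square root of this variance, converges in law to a standard Gaussian on $\mathcal V$. Each of the $k+1$ coordinates of that Gaussian is the largest with probability $1/(k+1)$.

The expected fraction recalled is therefore at most $\epsilon+1/(k+1)+o(1)$. Letting $\epsilon\to0$ and $k\to\infty$ completes the proof. ∎
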